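# Sublinear Gradient Complexity for User-Level Private Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization (SCO) under user-level differential privacy (DP), each of $n$ users holds $m$ samples. Up to logarithms, the optimal excess risk in dimension $d$ is $\alpha=1/\sqrt{nm}+\sqrt d/(\varepsilon n\sqrt m)$. Lowy, Liu and Asi attain it for smooth losses with about $(nm)^{9/8}$ gradient evaluations and ask whether $nm$ suffice. We show that in high dimension, polynomially fewer than $nm$ suffice. For smoothness $\beta\le1/\alpha$, our algorithm attains the optimal risk with
$$\widetilde O\big(\alpha^{-2}+\varepsilon nm\,(d^{-1/2}+m^{-1/3}+\alpha^{2/5}+\beta\alpha)\big)$$
gradients in expectation, given only $\widetilde O(1/\varepsilon)$ users. We also prove that every private algorithm needs $\widetilde\Omega(\alpha^{-2}+\varepsilon nm/\sqrt d)$ gradients. The bounds match once $m$ exceeds a fixed polynomial in $d$ and $\beta$. If in addition $d\le\varepsilon^2n^2$, they equal the non-private complexity $\alpha^{-2}$.

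## 1 Introduction

When one person contributes many training examples, a privacy guarantee should cover all of them together. This is the purpose of *user-level* DP. In user-level DP SCO, $n$ users hold independent data $Z_i\sim P^m$. We seek a private point $x$ in a convex set $\mathcal X\subset\mathbb R^d$ with small *excess risk* $\mathbb EF(x)-F^*$, where $F(x)=\mathbb E_{z\sim P}f(x,z)$ and $F^*=\min_{\mathcal X}F$. With the Lipschitz constant and the diameter normalized to one, the optimal risk is
$$\alpha:=\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}$$
up to logarithms. The lower bound is due to [LSA+21]. It was attained under parameter restrictions in [BS23], and in general in [AL24].

Lowy, Liu and Asi [LLA24, Theorem 3.2] attain this risk much faster. For $\beta$-smooth losses, the leading terms of their gradient count are $nm+\varepsilon nm(\beta/\alpha)^{1/4}$. This is $(nm)^{9/8}$ when $n=d$ and $\varepsilon=\beta=1$. They leave linear time as an open problem. Later, [GKLM25] gave a linear-time algorithm in $\ell_\infty$ geometry for diagonally dominant Hessians, and [Low26] determined the optimal risk for heavy-tailed gradients.

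Linear time looks like the natural limit, because deleting most of each user's data provably increases the optimal risk. Yet without privacy, risk $\alpha$ costs only $\alpha^{-2}$ gradients, and $\alpha^{-2}\ll nm$ whenever $d\gg\varepsilon^2n$.

> **Question 1.** Can a user-level DP algorithm attain the optimal excess risk while leaving most of every user's data unread?

**Contribution 1.** It can (Theorems 3.1 and 3.2). Put
$$\phi:=\max\{d^{-1/2},\,m^{-1/3},\,\alpha^{2/5}\}.$$
For $\beta\le1/\alpha$, our algorithm uses $\widetilde O(\alpha^{-2}+\varepsilon nm(\phi+\beta\alpha))$ gradients. This is always $\widetilde O(nm)$. It is polynomially smaller when $d/(\varepsilon^2n)$, $d$, $m$, $1/\alpha$ and $1/(\beta\alpha)$ are polynomially large, even if $\varepsilon=1$. To our knowledge, no sublinear bound at the optimal risk was known for constant $\varepsilon$, even for mean estimation.

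> **Question 2.** How many gradients does user-level privacy require?

**Contribution 2.** We prove a lower bound of $\widetilde\Omega(\alpha^{-2}+\varepsilon nm/\sqrt d)$ for all private algorithms, however adaptively they read the data (Theorem 4.1). Our algorithm matches it when $m\ge d^{7/2}+\beta^2d^2$.

| Regime | [LLA24] | Our algorithm | Our lower bound |
|---|---|---|---|
| $d=m=n$ | $(nm)^{9/8}$ | $nm$ | $nm$ |
| $d=m=n^2$ | $(nm)^{13/12}$ | $(nm)^{13/15}$ | $(nm)^{2/3}$ |
| $d=n^2,\ m=n^5$ | $(nm)^{53/48}$ | $(nm)^{5/6}$ | $(nm)^{5/6}$ |

*Table 1: Gradients needed for optimal risk, with $\varepsilon=\beta=1$ and logarithms omitted. In the last row, our total is the size of one user's data.*

### 1.1 Techniques

Earlier algorithms remove users whose average gradient is an outlier and add noise proportional to the spread of the remaining averages [TCK+22, AL24]. If only $k\ll m$ items per user are read, this spread grows from $m^{-1/2}$ to $k^{-1/2}$.

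The extra spread, however, comes from the algorithm's secret choice of items. A *random* shift is much easier to hide than a fixed shift of the same length. Lemma 2.2 shows that the noise required is governed by the Frobenius norm of the shift's covariance, in place of its trace. The same norm governs the cost of *testing* whether two users have close means, which can be far below the cost of estimating those means. A private preconditioner makes this norm small. The ingredients here are Ingster's $\chi^2$ method [IS03], hypercontractivity [Nel73], the two-sample statistic of [CQ10], and preconditioning in the spirit of [KLSU19].

To pass from means to optimization, we use the control variates of SVRG [JZ13]. Only logarithmically many gradients of $F$ then need full accuracy, and the remaining problem has small variance. We solve it by localization [FKT20, ALT24], applied to Lipschitz extensions of the users' Moreau envelopes. Both constructions have been used in item-level private optimization [BST14, BFTT19].

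The lower bound is a fingerprinting argument [BUV14, KLSU19]. We shift one user's distribution by an amount that the algorithm reads too little to detect. Privacy bounds the output's response to this shift, and analyticity turns that bound into a bound on the user's fingerprint. For item-level gradient lower bounds, see [MN25].

### 1.2 Preliminaries

**Assumptions and notation.** The set $\mathcal X$ is compact and convex, with diameter at most $R$ and Euclidean projection $\Pi$. Each $f(\cdot,z)$ is convex and $\beta$-smooth on $\mathbb R^d$, and $\|\nabla f(x,z)\|\le L$ on $\mathcal X$. We set $L=R=1$. In general, multiply risks by $LR$ and replace $\beta$ by $\beta R/L$. We take $\varepsilon\le1$, $0<\delta\le1/2$ and $\alpha\le1$, and let $x^*$ minimize $F$ on $\mathcal X$.

The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. Let $\gamma=(\delta/nmd)^{C_0}$ for a large absolute constant $C_0$, and let $\ell=\ln(1/\gamma)$. The notation $\widetilde O$ hides powers of $\ell$. A probability is *negligible* if it is $\widetilde O(n^2\gamma)$, and in particular it is then below $\min\{\delta,\alpha\}$. "With high probability" (w.h.p.) means except with negligible probability.

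We assume $n\ge C\ell^3/\varepsilon$ throughout Sections 2 and 3. We split the users into $\Theta(\ell^2)$ disjoint *groups*, each of size $N=\Theta(n/\ell^2)$, so that $N\ge C\ell/\varepsilon$.

**Differential privacy.** Random variables $X,Y$ are $(\varepsilon,\delta)$-*indistinguishable* if $\mathbb P(X\in S)\le e^\varepsilon\mathbb P(Y\in S)+\delta$ for every event $S$, and likewise with $X,Y$ exchanged. We write $X\approx_\varepsilon Y$ if this holds with negligible $\delta$.

**Definition 1.1.** An algorithm is $(\varepsilon,\delta)$-*user-level DP* if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two data sets that differ in one user's data.

### 1.3 Roadmap

Section 2 gives the mean estimator, Section 3 the optimization algorithm, and Section 4 the lower bound. Section 5 lists open problems. All proofs are in the appendices.

## 2 An optimal mean estimator that reads few items

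In this section the items are vectors in the unit ball, with mean $\mu$ and second moment $A=\mathbb Ezz^\top$. We use two variants of the outlier removal of [TCK+22, AL24].

- **Screen** takes a symmetric relation $\sim$ on a group. It sets $w_i=(2|\{j:j\sim i\}|/N-1)_+$ and $W=\sum_iw_i$. If $W=0$ or $W+\mathrm{Lap}(6/\varepsilon)<3N/4$, it rejects, and the calling procedure outputs $0$. Otherwise it returns the distribution $\pi=w/W$.
- **Agg**$_r(v_1,\dots,v_N)$ runs Screen on the relation $\|v_i-v_j\|\le r$. It outputs $\sum_i\pi_iv_i$ plus Gaussian noise with standard deviation $Cr\sqrt\ell/(\varepsilon N)$ per coordinate.

Choose the following parameters, in order:
$$k=\lceil\phi m\rceil,\qquad \rho=C\ell^2\Big(\frac1{\sqrt{Nk}}+\frac{\sqrt d}{\varepsilon N\sqrt k}\Big),\qquad s=C\Big(\sqrt{1/d+\rho}+\sqrt{\ell/k}\Big),$$
$$r^2=C\Big(\frac sk+\frac\ell m\Big),\qquad q=Nk+\lceil\alpha^{-2}\rceil,\qquad K=\frac{12q}N+C\ell,\qquad \sigma=\frac{C\ell Kr}\varepsilon .$$

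**Algorithm 1: Sublinear User-Level Mean Estimation** (uses two groups)

1. Each user of the first group averages $zz^\top$ over its first $k$ items. Apply $\mathrm{Agg}_{C\sqrt{\ell/k}}$ to these matrices in Frobenius norm, and symmetrize the result to get $\tilde A$. Let $\hat A$ be the positive part of $\tilde A-\rho I$, and let $T=(I+d\hat A)^{-1/2}$.
2. For user $i$ of the second group, let $P_i$ be uniform on the multiset $\{Tz:z\in Z_i\}$. User $i$ *passes* if the average of $yy^\top$ over $k$ draws $y\sim P_i$ has Frobenius norm at most $3s/4$.
3. For each $i$ and each $t\le C\ell$, let $u_{it}$ and $u'_{it}$ be independent averages of $k$ fresh draws from $P_i$. Put $i\sim j$ if both users pass and $\operatorname{median}_t\langle u_{it}-u_{jt},\,u'_{it}-u'_{jt}\rangle\le r^2/4$.
4. Run Screen to get $\pi$. Draw $y_1,\dots,y_q$ independently from $\sum_i\pi_iP_i$, and draw $\xi\sim\mathcal N(0,\sigma^2I)$.
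5. Output $q^{-1}T^{-1}(y_1+\dots+y_q+\xi)$.

**Theorem 2.1 (Privacy, utility and cost of Algorithm 1).** *Algorithm 1 is $(\varepsilon,\delta)$-user-level DP and reads $\widetilde O(\alpha^{-2}+\phi nm)$ items. On i.i.d. data, its output is w.h.p. within $\widetilde O(\alpha)$ of $\mu$.*

One user's contribution to the sum in step 5 fluctuates by about $\sqrt K$, which can be much larger than $\sigma$. A sensitivity bound therefore cannot prove privacy. We use the following lemma.

**Lemma 2.2 (Gaussian noise hides a diffuse shift).** *Let $S$ be a sum of at most $K$ i.i.d. mean-zero vectors, where $K\ge1$. Suppose each has norm at most $2$ and covariance $\Sigma$, and let $s\ge\max\{\|\Sigma\|_F,K^{-1/2}\}$. If $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $S$ and $\sigma\ge C\ell\sqrt{Ks}/\varepsilon$, then $S+\xi\approx_\varepsilon\xi$.*

Both results are proved in Appendix B.

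## 3 An optimal algorithm with sublinear gradient complexity for smooth losses

Let $\Gamma_1$ and then $\Gamma_2$ be sufficiently large quantities of the form $C\ell^C$.

**Algorithm 2: User-Level DP SCO with Control Variates**

1. Keep $n_1=\lceil\max\{\varepsilon n,1/(m\alpha^2)\}\rceil$ users, chosen uniformly without replacement. From here on, replace $(n,\varepsilon)$ by $(n_1,\varepsilon n/(2n_1))$, and update $\alpha$, $\phi$ and the groups accordingly.
2. Choose any $\bar x\in\mathcal X$ and set $a=1/4$.
3. While $a\ge\Gamma_2\alpha$, do the following with fresh groups:
   - Run Algorithm 1 on the vectors $\nabla f(\bar x,z)$. Project its output onto the unit ball to get $\tilde\mu$.
   - Define $\tilde f(x,z)=f(x,z)+\langle\tilde\mu-\nabla f(\bar x,z),x\rangle$.
   - Replace $\bar x$ by the output of Algorithm 3 on $(\tilde f,a)$, and halve $a$.
4. Output $\bar x$.

**Theorem 3.1 (Privacy of Algorithm 2).** *Algorithm 2 is $(\varepsilon,\delta)$-user-level DP.*

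**Theorem 3.2 (Utility and gradient complexity of Algorithm 2).** *On i.i.d. data, $\mathbb EF(\bar x)-F^*=\widetilde O(\alpha)$. Both w.h.p. and in expectation, the number of gradient evaluations is*
$$\widetilde O\big(\alpha^{-2}+\varepsilon nm(\phi+\beta\alpha)\big)\quad\text{if }\beta\alpha\le1,\qquad\qquad \widetilde O\big((\alpha^{-2}+\varepsilon nm)\sqrt{\beta\alpha}\big)\quad\text{if }\beta\alpha>1.$$

The inner solver uses only $b=\lceil\min\{m,\sqrt m+m\beta\alpha\}\rceil$ items per user. In describing and analyzing it, $F$ is the population risk of its input loss, and $F_Z$ is the average of that loss over the first $b$ items of $Z$. Let
$$\nu=\Gamma_1\Big(\alpha+\frac1{m\alpha}\Big),\qquad G=16\sqrt{\nu a},\qquad J=\lceil C\ln(2nm)\rceil,$$
$$M_Z(x)=\min_{u\in\mathcal X}\Big\{F_Z(u)+\frac\nu2\|u-x\|^2\Big\},\qquad H_Z(x)=\min_{y\in\mathbb R^d}\big\{M_Z(y)+G\|x-y\|\big\}.$$

**Algorithm 3: Localized Solver for Low-Variance Losses** (one fresh group per iteration)

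1. Choose any $v_0\in\mathcal X$. If $m\alpha^2\ge1$, set $v_J=v_0$ and go to step 3.
2. For $j=1,\dots,J$, let $\lambda_j=2^ja/32$ and
$$\hat x_j=\arg\min_{x\in\mathcal X}\ \frac1N\sum_iH_{Z_i}(x)+\frac{\lambda_j}2\|x-v_{j-1}\|^2 .$$
Compute $\hat x_j$ to within $G/(\lambda_jN)$, using Lemma C.2. Add Gaussian noise with standard deviation $CG\sqrt\ell/(\varepsilon\lambda_jN)$ per coordinate, and apply $\Pi$ to get $v_j$.
3. Set $c_0=v_J$. For $j=1,\dots,J$, let $\nu_j=2^{j-1}\nu$. Each user computes $\arg\min_{u\in\mathcal X}\{F_Z(u)+\frac{\nu_j}2\|u-c_{j-1}\|^2\}$ to within $\tau/\nu_j$, with $\tau$ as in (1) below. Apply $\mathrm{Agg}_{4\tau/\nu_j}$ and then $\Pi$ to get $c_j$.
4. Output $c_J$.

**Proposition 3.3.** *Let the input losses be convex and $\beta$-smooth, with gradient norms at most $3$ on $\mathcal X$, and let $\Gamma_2\alpha\le a\le1$. Then Algorithm 3 is $(\varepsilon,\delta)$-user-level DP. Suppose also that the data are i.i.d. and that every $y\in\mathcal X$ with $F(y)\le F^*+a$ satisfies*
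$$\mathbb P\big(\|\nabla F_Z(y)-\nabla F(y)\|>\tau\big)\le\gamma,\qquad \tau:=C\ell\sqrt{a/(m\alpha)}.\tag{1}$$
*Then w.h.p. $F(c_J)\le F^*+a$, and the algorithm uses $\widetilde O(n\sqrt m+nm\min\{\beta\alpha,\sqrt{\beta\alpha}\})$ gradients.*

The proofs are in Appendix C.

**Remark 3.4 (Comparison with [LLA24]).** Their bound is never below $nm$, so ours improves on it throughout $\beta\le1/\alpha$, up to logarithms. For constant $\varepsilon$, the improvement extends to $\beta\le\alpha^{-3}$.

## 4 A lower bound that matches for large $m$

An algorithm *reads* an item if it accesses the item in any way, for example by evaluating a gradient.

**Theorem 4.1.** *Let $1/n\le\varepsilon\le1$, $\delta\le\varepsilon/(nmd)$ and $\bar\alpha\le c$. There is a linear, 1-Lipschitz loss on the unit ball with the following property. Suppose that for every $P$, an $(\varepsilon,\delta)$-user-level DP algorithm has excess risk at most $\bar\alpha$ and reads at most $Q$ items in expectation. Then*
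$$Q\ge\frac c{\bar\alpha^2}\Big(1+\frac{\sqrt d}{\varepsilon n\ln^4(8nmd/\varepsilon)}\Big).$$

The proof is in Appendix D.

**Corollary 4.2 (Tight gradient complexity).** *Assume the conditions of Theorems 3.2 and 4.1, with $\bar\alpha=\widetilde O(\alpha)$ the risk bound of Theorem 3.2. Suppose either that $m\ge d^{7/2}+\beta^2d^2$, or that $d\le\varepsilon n$ and $\beta\alpha\le1$. Then the gradient complexity of attaining risk $\bar\alpha$ is*
$$\widetilde\Theta\big(\alpha^{-2}+\varepsilon nm/\sqrt d\big).$$

*Proof.* We have $\alpha^{-2}\ge\frac14\min\{nm,\varepsilon^2n^2m/d\}$, so Theorem 4.1 gives the lower bound. In the first case, $\alpha\le2\sqrt{d/m}$ gives $\phi+\beta\alpha=O(d^{-1/2})$. In the second case, $\varepsilon nm=O(\alpha^{-2})$. In both, Theorem 3.2 gives the upper bound. ∎

## 5 Conclusion

Optimal user-level private optimization does not require reading all the data. For large $m$, privacy multiplies the non-private gradient complexity by $\widetilde\Theta(1+\sqrt d/(\varepsilon n))$. Two questions remain open. First, are the terms $m^{-1/3}$, $\alpha^{2/5}$ and $\beta\alpha$ necessary for smaller $m$? Second, are similar savings possible for non-smooth losses?

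## References

- [AL24] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. AISTATS 2024.
- [All17] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC 2017.
- [ALT24] H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS 2018.
- [BFTT19] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
- [BS23] R. Bassily, Z. Sun. User-level private stochastic convex optimization with optimal rates. ICML 2023.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.
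- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CQ10] S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist., 2010.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC 2020.
- [GKLM25] B. Ghazi, R. Kumar, D. Liu, P. Manurangsi. Linear-time user-level DP-SCO via robust statistics. arXiv:2502.08889.
- [IS03] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- [JZ13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KZ21] Y. Klochkov, N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS 2021.
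- [LLA24] A. Lowy, D. Liu, H. Asi. Faster algorithms for user-level private stochastic convex optimization. arXiv:2410.18391.
- [Low26] A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
- [LSA+21] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS 2021.
- [MN25] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. Preprint, 2025.
- [Nel73] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML 2022.

## Appendix A: More preliminaries

**(F1) Concentration [Pin94].** Consider $k$ independent mean-zero vectors in a Euclidean space, each of norm at most $B$, with total second moment at most $V$. With probability $1-\gamma$, their sum has norm at most $C\min\{\sqrt{V\ell}+B\ell,\ B\sqrt{k\ell}\}$.

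**(F2) Privacy tools.** If $\sigma\ge C\|u-v\|\sqrt\ell/\varepsilon$, then $\mathcal N(u,\sigma^2I)\approx_\varepsilon\mathcal N(v,\sigma^2I)$. The relation $\approx_\varepsilon$ is preserved by post-processing, mixing, and changes on negligible events. The values of $\varepsilon$ add under composition and along chains of constant length. Running an $(\varepsilon_1,\delta)$-DP algorithm on $n_1$ of $n$ users, chosen without replacement, is $(\frac{n_1}n(e^{\varepsilon_1}-1),\delta)$-DP [BBG18].

**(F3) Hypercontractivity [Nel73].** Let $U_\varrho g(y)=\mathbb Eg(\varrho y+\sqrt{1-\varrho^2}\,\xi)$ with $\xi$ standard Gaussian, and take norms under the standard Gaussian measure. Then $U_{\varrho\varrho'}=U_\varrho U_{\varrho'}$. For $p\ge2$ and $\varrho\le(p-1)^{-1/2}$, we have $\|U_\varrho g\|_p\le\|g\|_2$. If $g$ has mean zero, then $\|U_\varrho g\|_2\le\varrho\|g\|_2$.

**(F4) Generalization [KZ21, Proposition 2.1].** Consider $N$ i.i.d. losses that are $\lambda$-strongly convex and $G$-Lipschitz on a closed convex set. With probability $1-\gamma$, their empirical minimizer has excess risk at most $CG^2\ell\ln N/(\lambda N)$.

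**(F5) Finite sums [All17].** Consider an average of $b$ convex $\beta$-smooth functions plus a $\nu$-strongly convex proximal term. Its expected suboptimality can be reduced by a factor $\zeta\le1/2$ using $O((b+\sqrt{b\beta/\nu})\ln(1/\zeta))$ gradients.

**Lemma A.1 (Screening).** *Run Screen on two relations that agree on all pairs not involving user 1, and use primes for the second run.*

1. *If $\min\{W,W'\}<N/2$, each run rejects with probability at least $1-\gamma$.*
2. *Otherwise the rejection decisions are $(\varepsilon/2,0)$-indistinguishable. Moreover, $\pi=(1-\eta)\pi_0+\eta\pi_1$ and $\pi'=(1-\eta)\pi_0+\eta\pi_1'$, where $\eta\le6/N$ and $\pi_0$ gives no mass to user 1. There is a user $o\ne1$ who, in each relation, shares a neighbor with every user of positive weight.*
3. *If all pairs are related, Screen returns the uniform distribution with probability at least $1-\gamma$.*

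*Proof.* For $i\ne1$ we have $|w_i-w_i'|\le2/N$, so $|W-W'|\le3$. The Laplace mechanism and its tail bound give parts 1 and 3 and the first claim of part 2.

Next, $\sum_{i\ne1}\min\{w_i,w_i'\}\ge\max\{W,W'\}-3$. Hence $\sum_{i\ne1}\min\{\pi_i,\pi_i'\}\ge1-6/N$. Normalize this common part to get $\pi_0$, and take $o$ in its support. Every user of positive weight has more than $N/2$ neighbors, so any two such users share one. ∎

In particular, Agg is private. In case 2, all inputs of positive weight lie within $2r$ of $v_o$. The two weighted means therefore differ by at most $24r/N$, and (F2) applies.

## Appendix B: Proofs of results in Section 2

**Proof of Lemma 2.2.** Let $X$ be one summand. Then $\|\Sigma^{1/2}X\|\le2\sqrt s$ and $\mathbb E\|\Sigma^{1/2}X\|^2=\|\Sigma\|_F^2\le s^2$. By (F1) and $s\ge K^{-1/2}$, there is a constant $C_1$ such that, with probability $1-2\gamma$, the sum $S$ lies in
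$$E=\{v:\ \|v\|\le C_1\ell Ks,\ \ \|\Sigma^{1/2}v\|\le C_1\ell\sqrt K\,s\}.$$
Put $\sigma_0^2=2C_1\ell Ks$. For $v\in E$ we have $|\langle v,X\rangle|\le\sigma_0^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\,e^{\langle v,S\rangle/\sigma_0^2}\le\exp\big(Kv^\top\Sigma v/\sigma_0^4\big)\le e^{1/4}.$$

Let $\tilde S,\tilde S'$ be independent copies of $S$ conditioned on $E$. The density of $\tilde S/\sigma+\mathcal N(0,I)$ relative to the standard Gaussian is
$$\Lambda_\sigma(y)=\mathbb E\exp\big(\langle y,\tilde S\rangle/\sigma-\|\tilde S\|^2/(2\sigma^2)\big).$$
Integrating over $y$ gives
$$\|\Lambda_{\sigma_0}-1\|_2^2=\mathbb E\,e^{\langle\tilde S,\tilde S'\rangle/\sigma_0^2}-1\le\frac{e^{1/4}}{1-2\gamma}-1\le1.$$

A direct computation shows that $\Lambda_\sigma=U_{\sigma_0/\sigma}\Lambda_{\sigma_0}$. Since $\sigma_0/\sigma\le\varepsilon/(6\sqrt\ell)$, (F3) gives $\|\Lambda_\sigma-1\|_\ell\le\varepsilon/6$.

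By Markov's inequality, the set where $|\Lambda_\sigma-1|>\varepsilon/2$ has Gaussian measure at most $3^{-\ell}$. Its measure under the density $\Lambda_\sigma$ is at most $3^{-\ell}+(\varepsilon/6)^\ell(\varepsilon/2)^{1-\ell}\le2\gamma$. Outside this set, $e^{-\varepsilon}\le\Lambda_\sigma\le e^\varepsilon$. Hence $\tilde S+\xi\approx_\varepsilon\xi$. Finally, $S$ and $\tilde S$ are within $2\gamma$ in total variation. ∎

In Algorithm 1 we always have $0\prec T\preceq I$, so each $P_i$ is supported in the unit ball. Let $\mu_i$ and $A_i$ be its mean and second moment.

**Lemma B.1 (The tests are accurate).** *Fix any data set and any such $T$. W.h.p., the following hold for all $i,j$.*

1. *If $i\sim j$, then $\|A_i\|_F,\|A_j\|_F\le s$ and $\|\mu_i-\mu_j\|\le r$.*
2. *If $\|A_i\|_F,\|A_j\|_F\le s/2$ and $\|\mu_i-\mu_j\|^2\le r^2/12$, then $i\sim j$.*

*Proof.* By (F1), step 2 estimates every $A_i$ to within $s/4$. This settles the case $i=j$.

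Now let $i\ne j$ with $\|A_i\|_F,\|A_j\|_F\le s$, and put $\Delta=\mu_i-\mu_j$. The covariance $V$ of $u_{it}-u_{jt}$ satisfies $\|V\|_F\le e_0:=2s/k$. Each inner product in step 3 has mean $\|\Delta\|^2$ and variance
$$\|V\|_F^2+2\Delta^\top V\Delta\le e_0^2+2e_0\|\Delta\|^2.$$
By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$2\sqrt{e_0^2+2e_0\|\Delta\|^2}\le\|\Delta\|^2/2+6e_0\le\|\Delta\|^2/2+r^2/8.$$
The median obeys the same bound with probability $1-\gamma$. Both claims follow by a union bound. ∎

**Proof of Theorem 2.1.**

*Privacy.* The first group enters only through Agg. For a change in the second group, fix $T$ and the item indices drawn in steps 2 and 3. The two relations then agree away from the changed user. Outside a negligible event, Lemma B.1 holds for both data sets.

By Lemma A.1, it suffices to show in its second case that the two noisy sums are $\approx_{\varepsilon/2}$. Couple the runs using the decomposition in that lemma. With probability $1-\eta$, a draw is the same in both runs. Otherwise it comes from $Q=\sum_i\pi_1(i)P_i$ in one run and from $Q'=\sum_i\pi_1'(i)P_i'$ in the other.

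By a Chernoff bound, the number $K'$ of draws of the second kind is at most $K$ with probability $1-\gamma$. Condition on $K'$ and on the common draws. Let $Y$ and $Y'$ be the sums of the remaining draws.

By Lemma B.1 and convexity, the second moments of $Q$ and $Q'$ have Frobenius norm at most $s$, and hence so do their covariances. Their means $\mu_Q,\mu_{Q'}$ both lie within $2r$ of $\mu_o$. Since $K\ge k$, we have $s\ge K^{-1/2}$ and $Kr\ge\sqrt{Ks}$. Applying Lemma 2.2, then (F2), then Lemma 2.2 again gives
$$Y+\xi\ \approx_{\varepsilon/6}\ K'\mu_Q+\xi\ \approx_{\varepsilon/6}\ K'\mu_{Q'}+\xi\ \approx_{\varepsilon/6}\ Y'+\xi .$$

*Utility.* All statements here hold w.h.p. By (F1), the matrices in step 1 are pairwise related, and their average is within $C\sqrt{\ell/(Nk)}$ of $A$. A standard Gaussian $d\times d$ matrix has operator norm at most $C(\sqrt d+\sqrt\ell)$. Hence $\|\tilde A-A\|_{\rm op}\le\rho$.

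It follows that $A\preceq\hat A+2\rho I$. By Weyl's inequality, $\operatorname{tr}\hat A\le\operatorname{tr}A\le1$. Therefore
$$\operatorname{tr}T^{-2}\le2d,\qquad \|TAT\|_F^2\le\|TAT\|_{\rm op}\operatorname{tr}(TAT)\le1/d+2\rho.$$

The second group is independent of $T$. By (F1), every $A_i$ and $\mu_i$ is within $C\sqrt{\ell/m}$ of $TAT$ and $T\mu$, respectively. By Lemma B.1 all pairs are related, so $\pi$ is uniform.

The output is thus an average of $q$ uniform draws from the group's $Nm$ items, plus $T^{-1}\xi/q$. Its error is at most
$$C\sqrt\ell\,\Big(\frac1{\sqrt q}+\frac1{\sqrt{Nm}}+\frac{\sigma\sqrt d}q\Big)=\widetilde O\Big(\alpha+\frac{r\sqrt d}{\varepsilon N}\Big).$$
The definition of $\phi$ gives $1/d\le\phi^2$, $1/k\le\phi^2$ and $\rho=\widetilde O(\alpha/\sqrt\phi)=\widetilde O(\phi^2)$. So $s=\widetilde O(\phi)$ and $r^2=\widetilde O(1/m)$, and the error is $\widetilde O(\alpha)$.

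*Cost.* The algorithm reads $O(\ell Nk)+q$ items. ∎

## Appendix C: Proofs of results in Section 3

### C.1 The inner solver

The envelope $M_Z$ is convex and $\nu$-smooth, with $\nabla M_Z(x)=\nu(x-p_Z(x))$, where $p_Z(x)\in\mathcal X$ attains the minimum. The function $H_Z$ is convex and $G$-Lipschitz. On $\mathcal X$, we have $\min_{\mathcal X}F_Z\le H_Z\le M_Z\le F_Z$. Also, $H_Z(x)=M_Z(x)$ whenever $\|\nabla M_Z(x)\|\le G$.

Define $M$ and $p$ in the same way from $F$, and put $\bar H=\mathbb EH_Z$. Strong convexity and the two first-order optimality conditions give
$$\nu\|p_Z(x)-p(x)\|\le\|\nabla F_Z(p(x))-\nabla F(p(x))\|.\tag{2}$$
The same holds with any $\nu_j$ in place of $\nu$.

Our parameters satisfy
$$\tau^2(1+m\alpha^2)/\nu=C\ell^2a/\Gamma_1.\tag{3}$$
In particular, $\tau^2\le\nu a/8$. When step 2 of Algorithm 3 runs, we have $m\alpha^2<1$, so $\nu\le2\Gamma_1/(m\alpha)\le2\Gamma_1n\alpha$. Together with $a\ge\Gamma_2\alpha$ and $\sqrt d/(\varepsilon n)\le\sqrt m\,\alpha$, this gives
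$$\nu\le\frac{\lambda_1N}{16},\qquad\frac{G^2}{aN}=\widetilde O\Big(\frac{\Gamma_1}{\Gamma_2}\Big)a,\qquad\frac{G\sqrt d}{\varepsilon N}=\widetilde O\Big(\sqrt{\frac{\Gamma_1}{\Gamma_2}}\Big)a.\tag{4}$$
The hidden factors do not depend on $\Gamma_1$ or $\Gamma_2$.

A *local solve* computes one user's proximal point, with parameter at least $\nu$, to within $\gamma^{C}$ with probability $1-\gamma$. By (F5), Markov's inequality and $\nu\ge1/(m\alpha)$, its gradient cost is
$$\widetilde O\big(b+\sqrt{bm\beta\alpha}\big)=\widetilde O\big(\sqrt m+m\min\{\beta\alpha,\sqrt{\beta\alpha}\}\big).\tag{5}$$

**Lemma C.1.** *Assume (1), and fix $x\in\mathcal X$.*

1. *If $M(x)\le F^*+a/2$, then $\|\nabla M_Z(x)\|\le G/8$ with probability at least $1-\gamma$.*
2. *If $\bar H(x)\le F^*+a/4$, then $M(x)\le F^*+a/2$.*

*Proof.* In part 1, the point $p=p(x)$ satisfies $F(p)\le F^*+a/2$ and $\nu\|x-p\|\le\sqrt{\nu a}$. Outside the event in (1), inequality (2) gives $\|\nabla M_Z(x)\|\le\sqrt{\nu a}+\tau\le G/8$.

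Suppose part 2 fails. We have $M(x^*)=F^*$ and $\bar H(x^*)\le F^*$. By continuity of $M$ and convexity of $\bar H$, some $x'$ between $x^*$ and $x$ has $M(x')=F^*+a/2$ and $\bar H(x')\le F^*+a/4$.

Put $p=p(x')$ and $\psi_Z=F_Z(p)+\frac\nu2\|p-x'\|^2$, so that $\mathbb E\psi_Z=M(x')$. Outside the event in (1), the argument for part 1 gives $H_Z(x')=M_Z(x')$. Strong convexity and the optimality of $p$ then give
$$H_Z(x')\ge\psi_Z+\min_{t\ge0}\{\nu t^2/2-\tau t\}\ge\psi_Z-a/16.$$
On that event we still have $H_Z(x')\ge\min_{\mathcal X}F_Z\ge\psi_Z-4$. Hence $\bar H(x')\ge M(x')-a/16-4\gamma>F^*+a/4$, a contradiction. ∎

**Lemma C.2 (Computing $\hat x_j$).** *Fix an iteration of step 2, and write $\lambda,v,\hat x$ for $\lambda_j,v_{j-1},\hat x_j$. There is a procedure that, on every data set, uses $\mathrm{poly}(n,m,\ell)$ gradients and w.h.p. returns a point within $G/(\lambda N)$ of $\hat x$. If $\max_i\|\nabla M_{Z_i}(\hat x)\|\le G/4$, then w.h.p. its only cost is $\widetilde O(N)$ local solves.*

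*Proof.* Let $\Psi$ be the average of the functions $\psi_i=M_{Z_i}+\frac\lambda2\|\cdot-v\|^2$. Each $\psi_i$ is $S$-smooth, where $S=\nu+\lambda=O(\lambda N)$. The unconstrained minimizer $x^M$ of $\Psi$ is a convex combination of $v$ and the points $p_{Z_i}(x^M)$, so it lies in $\mathcal X$. Write $D(x)=\Psi(x)-\Psi(x^M)$.

*Minimizing $\Psi$.* We run SVRG, using local solves to compute each gradient to within $\zeta=\gamma^C$. For the analysis, replace every failed local solve by an exact one, which changes only a negligible event.

An epoch starts at $x_0\in\mathcal X$, computes $\nabla\Psi(x_0)$, and iterates
$$x_{t+1}=\Pi\big(x_t-\eta(g_t+e_t)\big),\qquad g_t=\nabla\psi_{i_t}(x_t)-\nabla\psi_{i_t}(x_0)+\nabla\Psi(x_0).$$
Here $i_t$ is uniform, $\|e_t\|\le3\zeta$ and $\eta=1/(32S)$. Co-coercivity gives $\mathbb E\|g_t\|^2\le4S(D(x_t)+D(x_0))$, as in [JZ13]. Conditionally on the past,
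$$\mathbb E\|x_{t+1}-x^M\|^2\le\|x_t-x^M\|^2-\tfrac74\eta D(x_t)+\tfrac14\eta D(x_0)+7\eta\zeta.$$
Sum this over $\lceil128S/\lambda\rceil$ steps and use $\|x_0-x^M\|^2\le2D(x_0)/\lambda$. The average iterate then has $\mathbb ED\le\frac37D(x_0)+4\zeta$, and it starts the next epoch. After $O(\ell)$ epochs, Markov's inequality gives w.h.p. a point $x'$ within $G/(\lambda N)$ of $x^M$.

*Checking the answer.* Compute each $\nabla M_{Z_i}(x')$ to within $G/16$. By (4), these estimates are within $G/8$ of $\nabla M_{Z_i}(x^M)$. If all have norm at most $G/2$, return $x'$. In this case $H_{Z_i}=M_{Z_i}$ near $x^M$ for every $i$, so $x^M=\hat x$.

Otherwise, run the projected subgradient method on the jointly convex function
$$\frac1N\sum_i\Big[F_{Z_i}(u_i)+\frac\nu2\|u_i-y_i\|^2+G\|y_i-x\|\Big]+\frac\lambda2\|x-v\|^2$$
over $\mathcal X^{2N+1}$, to accuracy $G^2/(2\lambda N^2)$, and return the resulting $x$. Minimizing over the $u_i,y_i$ recovers the objective that defines $\hat x$. By strong convexity the returned point is close enough, and the cost is polynomial.

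Finally, suppose $\max_i\|\nabla M_{Z_i}(\hat x)\|\le G/4$. Then the two objectives agree near $\hat x$, so $\hat x=x^M$. All estimates have norm at most $3G/8$, and the subgradient method is not run. ∎

**Proof of Proposition 3.3.**

*Privacy.* Each group is used once. Step 3 uses its groups only through Agg. In step 2, the minimizer $\hat x_j$ has sensitivity at most $2G/(\lambda_jN)$, because each $H_Z$ is convex and $G$-Lipschitz. By Lemma C.2, the points computed on neighboring data sets are w.h.p. within $4G/(\lambda_jN)$ of each other. Now apply (F2).

*Accuracy of step 2.* We claim that $M(v_J)\le F^*+a/2$ w.h.p. If the step is skipped, then $\nu\le2\Gamma_1\alpha\le a$, and the claim follows by comparing with $x^*$.

Otherwise put $\hat x_0=x^*$. By (4) and Gaussian concentration, w.h.p. $\|v_j-\hat x_j\|\le a/(32\lambda_j)=2^{-j}$ for all $j\ge1$. Also $\|v_0-\hat x_0\|\le1$.

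Apply (F4) to the regularized losses on the part of $\mathcal X$ within $G/\lambda_j$ of $v_{j-1}$. This set contains the empirical and population minimizers, and the losses are $2G$-Lipschitz on it. Using (4),
$$\bar H(\hat x_j)\le\bar H(\hat x_{j-1})+\frac{\lambda_j}2\,4^{-(j-1)}+\widetilde O\Big(\frac{G^2}{\lambda_jN}\Big)\le\bar H(\hat x_{j-1})+2^{-j}\frac a8.\tag{6}$$
So $\bar H(\hat x_j)\le F^*+a/8$ for all $j$. Hence $\bar H(v_J)\le F^*+a/8+G2^{-J}\le F^*+a/4$, and Lemma C.1 proves the claim.

*Cost of step 2.* Let $\hat x_j^{(i)}$ be the minimizer after $Z_i$ is replaced by an independent copy. Given the past, it has the same law as $\hat x_j$, so it also obeys (6) with probability $1-\gamma$. It is independent of $Z_i$. Lemma C.1 therefore gives w.h.p. $\|\nabla M_{Z_i}(\hat x_j^{(i)})\|\le G/8$ for all $i$. By the sensitivity bound, smoothness and (4),
$$\|\nabla M_{Z_i}(\hat x_j)\|\le G/8+2\nu G/(\lambda_jN)\le G/4.$$
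By Lemma C.2, each iteration costs $\widetilde O(N)$ local solves.

*Step 3.* Let $p_j$ and $E_j$ be the minimizer and minimum of $F+\frac{\nu_j}2\|\cdot-c_{j-1}\|^2$ on $\mathcal X$. Then $E_1=M(v_J)\le F^*+a/2$.

Suppose $E_j\le F^*+a$. By (1) and (2), w.h.p. all inputs to Agg are within $2\tau/\nu_j$ of $p_j$. Its noise has norm $\widetilde O(\sqrt m\,\alpha)\,\tau/\nu_j$. By (3),
$$\nu_j\|c_j-p_j\|^2\le\widetilde O\big(\tau^2(1+m\alpha^2)\big)/\nu_j\le2^{-j}a/4.$$
Evaluating the next objective at $p_j$ gives $E_{j+1}\le E_j+2^{-j}a/4$. By induction, $F(p_J)\le E_J\le F^*+3a/4$.

Since $a,\nu\ge\alpha\ge(nm)^{-1/2}$, the choice of $J$ ensures $3\|c_J-p_J\|\le a/4$. Hence $F(c_J)\le F^*+a$. There are $\widetilde O(n)$ local solves in total, and (5) gives the gradient count. ∎

### C.2 Proof of Theorems 3.1 and 3.2

We first analyze steps 2–4 of Algorithm 2, writing $n,\varepsilon,\alpha,\phi$ for the updated parameters. There are $O(\ell)$ iterations, each using $O(\ell)$ groups.

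*Privacy.* Every $\tilde f(\cdot,z)$ is convex and $\beta$-smooth, with gradient norm at most $3$ on $\mathcal X$. Each user enters at most one call of Algorithm 1 or Algorithm 3. That call is private, and everything after it is post-processing.

*Excess risk.* We show that w.h.p. $F(\bar x)-F^*\le4a$ whenever the loop condition is tested. This holds initially.

By Theorem 2.1, $\|\tilde\mu-\nabla F(\bar x)\|\le a$. So the population risk $\tilde F$ of $\tilde f$ differs from $F$ by a linear function of slope at most $a$. Consequently, every $y\in\mathcal X$ with $\tilde F(y)\le\min_{\mathcal X}\tilde F+a$ satisfies $F(y)\le F^*+2a$.

We now verify (1) for $\tilde f$. For $x\in\mathcal X$, co-coercivity and the optimality of $x^*$ give
$$\mathbb E\|\nabla f(x,z)-\nabla f(x^*,z)\|^2\le2\beta(F(x)-F^*).$$
For $y$ as above, the vector $\nabla f(y,z)-\nabla f(\bar x,z)$ therefore has second moment at most $24\beta a$. Its norm is at most $2$. By (F1), with probability $1-\gamma$,
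$$\|\nabla\tilde F_Z(y)-\nabla\tilde F(y)\|\le C\ell\Big(\sqrt{\min\{1,\beta a\}/b}+1/b\Big).$$
We have $b\ge\sqrt m$, and either $b=m$ or $b\ge m\beta\alpha$. Since $a\ge\alpha$, the right side is at most $\tau$.

By Proposition 3.3, the new point has excess risk at most $2a$, which preserves the invariant. At termination the excess risk is at most $4\Gamma_2\alpha$. Failure events add at most $\alpha$ in expectation.

*Gradient complexity.* By Theorem 2.1, Proposition 3.3 and $\sqrt m\le\phi m$, the count is w.h.p.
$$\widetilde O\big(\alpha^{-2}+nm(\phi+\min\{\beta\alpha,\sqrt{\beta\alpha}\})\big).\tag{7}$$
It is always $\mathrm{poly}(n,m,\ell)$, with a degree that does not depend on $C_0$. For large $C_0$, (7) therefore also holds in expectation.

*Subsampling.* Return to the original parameters, and let $\varepsilon_1=\varepsilon n/(2n_1)\le1/2$. We have $n_1\le n$ and $\frac{n_1}n(e^{\varepsilon_1}-1)\le\varepsilon$, so (F2) gives Theorem 3.1.

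The requirement on the number of users is preserved, because $\varepsilon_1n_1=\varepsilon n/2$. The updated rate lies in $[\alpha,3\alpha]$, and if it exceeds $1$ the loop is never entered. Finally, $n_1m\le2(\varepsilon nm+\alpha^{-2})$. Substituting into (7) gives Theorem 3.2. ∎

## Appendix D: Proof of Theorem 4.1

We may assume $\delta=\varepsilon/(nmd)$. In this appendix, put $\ell=\ln(8/\delta)$ and $\omega=\sqrt{\delta d}=\sqrt{\varepsilon/(nm)}$. Note that $\omega\le\varepsilon$.

**Step 1: Accuracy forces correlation.** Draw $\theta\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma=10\bar\alpha$. Let $P=\mathcal N(\theta,I)$ and $f(x,z)=-\langle x,\operatorname{sign}z\rangle/\sqrt d$. With $\mu=\mathbb E[\operatorname{sign}z\mid\theta]$, the output $x$ has excess risk $(\|\mu\|-\langle x,\mu\rangle)/\sqrt d$.

Let $\kappa=\sqrt{2/\pi}$. Then $|\mu_j-\kappa\theta_j|\le|\theta_j|^3$ and $\mathbb E\|\theta\|\ge\kappa\varsigma\sqrt d$. Hence
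$$\kappa\,\mathbb E\langle x,\theta\rangle\ge\sqrt d\,(\kappa^2\varsigma-C\varsigma^3-\bar\alpha)\ge\varsigma\sqrt d/2.$$

Let $q_i$ be the number of distinct items read from user $i$, and let $\bar q_i=\mathbb Eq_i$. Let $S_i$ be the sum of $z-\theta$ over those items. Given the algorithm's coins and observations, the posterior mean of $\theta$ is the sum of the items read, divided by $\varsigma^{-2}+\sum_iq_i$. Adaptive reading does not change this formula. Therefore
$$\sum_i\mathbb E\langle x,S_i\rangle=\varsigma^{-2}\,\mathbb E\langle x,\theta\rangle\ge\sqrt d/(2\varsigma).\tag{8}$$
By Wald's identity, $\mathbb E\|\sum_iS_i\|^2\le dQ$. So (8) already gives $Q\ge1/(4\varsigma^2)\ge1$.

**Step 2: Perturbing one user.** Fix $i$, and draw $g\sim\mathcal N(0,I)$ independently. Under $\mathbb P_t$, let user $i$'s items be drawn from $\mathcal N(\theta+tg,I)$. Thus $\mathbb P_0$ is the original experiment. By privacy, the laws of $(x,g)$ under $\mathbb P_t$ and $\mathbb P_0$ are $(\varepsilon,\delta)$-indistinguishable. In particular, they are within $3\varepsilon$ in total variation.

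Let $V=\langle x,g\rangle$ and $B=\sqrt{2\ell}$. Under $\mathbb P_0$, $V$ is conditionally a centered Gaussian with variance at most $1$. Hence $\mathbb P_t(|V|>B)\le2\delta$. By Cauchy–Schwarz, $\mathbb E_t[|V|;\,|V|>B]\le2\omega$. Truncating at $B$ gives, for every real $t$ and every event $E$,
$$|\mathbb E_tV|\le6B\varepsilon+2\omega,\qquad \mathbb E_t[|V|;E]\le B\,\mathbb P_t(E)+2\omega.\tag{9}$$

**Step 3: Analytic dependence on $t$.** Given $(\theta,g)$, user $i$'s unread items are i.i.d. and independent of the past. We may therefore generate the $l$-th item read from that user as $\theta+\xi_l$, where $\xi_1,\xi_2,\dots$ are i.i.d. $\mathcal N(tg,I)$. This does not change the law of $(x,q_i,S_i,g)$.

For real $k>0$, put $t_k=c/(d^{1/4}\sqrt{k\ell})$. Let $Y=x\,\mathbf 1\{q_i\in I\}$ for a set $I\subseteq[0,k]$, and let $h(t)=\mathbb E_t\langle Y,g\rangle$. We claim that
$$\mathbb P_t(q_i>k)\le C(\bar q_i/k+\omega)\quad\text{for }t\in[-t_k,t_k],\tag{10}$$
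$$|\mathbb E_0\langle Y,S_i\rangle|\le\frac{C\ell}{t_k}\Big(\sup_{t\in[-t_k,t_k]}|h(t)|+\omega\Big).\tag{11}$$

Let $K=\lfloor k\rfloor$. Both $Y$ and the event $\{q_i>k\}$ depend on user $i$ only through $\xi_1,\dots,\xi_K$. If $K=0$, then (10) is Markov's inequality and the left side of (11) is zero.

Otherwise put $U=\sum_{l\le K}\xi_l$, $X=\|U\|^2/K$ and $u=Kt^2$. Under $\mathbb P_0$, we have $X\sim\chi_d^2$. Integrating out $g$ gives the likelihood ratio of these $K$ vectors and a formula for $h$:
$$\Lambda_t=(1+u)^{-d/2}\exp\frac{uX}{2(1+u)},\qquad h(t)=\frac t{1+u}\,\mathbb E_0\big[\Lambda_t\langle Y,U\rangle\big].$$
For complex $|t|\le t_k$, we have $|u|\le c^2/(\ell\sqrt d)$, and so
$$|\Lambda_t|\le\exp\big(|u||X-d|+Cd|u|^2\big)\le2\exp\frac{c^2|X-d|}{\ell\sqrt d}.$$
By the $\chi^2$ moment generating function, the right side has $L^\ell(\mathbb P_0)$ norm at most $C$.

Hölder's inequality now gives
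$$\mathbb P_t(q_i>k)\le C\,\mathbb P_0(q_i>k)^{1-1/\ell}\le C\big(\mathbb P_0(q_i>k)+e^{-\ell}\big).$$
Markov's inequality and $e^{-\ell}\le\omega$ yield (10).

The same domination shows that $h$ extends analytically to the disc $|t|\le t_k$, with $|h|\le C\sqrt d$ there. Moreover, $h'(0)=\mathbb E_0\langle Y,U\rangle=\mathbb E_0\langle Y,S_i\rangle$, because the unread $\xi_l$ have conditional mean zero.

By Cauchy's estimates, the Taylor polynomial of $h$ of degree $D=\lceil\ell\rceil$ is within $C\sqrt d\,2^{-D}\le C\omega$ of $h$ on $[-t_k/2,t_k/2]$. Bernstein's inequality states that a polynomial $p$ of degree $D$ satisfies $|p'(0)|\le(D/w)\sup_{[-w,w]}|p|$. Taking $w=t_k/2$ proves (11).

**Step 4: Summing over scales.** Let $k_j=2^jQ/(\varepsilon n)$. Split $x$ into $Y_0=x\mathbf 1\{q_i\le k_0\}$ and the pieces $Y_j=x\mathbf 1\{k_{j-1}<q_i\le k_j\}$, for those $j\ge1$ with $k_{j-1}<m$. Let $h_j$ correspond to $Y_j$.

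We have $h_0(t)=\mathbb E_tV-\mathbb E_t[V;q_i>k_0]$ and $|h_j(t)|\le\mathbb E_t[|V|;q_i>k_{j-1}]$ for $j\ge1$. By (9) and (10), on the respective intervals $[-t_{k_j},t_{k_j}]$,
$$|h_0|\le CB(\varepsilon+\bar q_i/k_0),\qquad|h_j|\le CB(\bar q_i/k_j+\omega)\quad(j\ge1).$$
Apply (11) to each piece and sum the geometric series:
$$\mathbb E\langle x,S_i\rangle\le C\ell^2d^{1/4}\Big(\varepsilon\sqrt{k_0}+\frac{\bar q_i}{\sqrt{k_0}}+\omega\sqrt m\Big).$$
Now sum over $i$, using $\sum_i\bar q_i\le Q$ and $n\omega\sqrt m=\sqrt{\varepsilon n}\le\sqrt{\varepsilon nQ}$. With (8), this gives
$$\frac{\sqrt d}{2\varsigma}\le C\ell^2d^{1/4}\sqrt{\varepsilon nQ}.$$
Hence $Q\ge c\sqrt d/(\varepsilon n\bar\alpha^2\ell^4)$. Together with Step 1, this proves the theorem. ∎

## Appendix E: Limitations

We count gradient evaluations, as [LLA24] does. Algorithm 1 also forms $d\times d$ matrices and compares all pairs of users in a group, so we do not claim sublinear arithmetic time.

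Privacy holds on every data set, but the gradient bound of Theorem 3.2 is for i.i.d. data. Other inputs may trigger the slower, polynomial branch of Lemma C.2.

We assume smoothness on all of $\mathbb R^d$, and we have not optimized the powers of $\log(nmd/\delta)$. We claim no improvement for non-smooth losses, and we claim tightness only in the ranges of Corollary 4.2.
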